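# Combinatorial Bandits Without the Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

For combinatorial bandits with $N$ actions in $\{0,1\}^d$, each of weight at most $B$, Cesa-Bianchi and Lugosi obtained regret of order $B\sqrt{nd\ln N}$ over $n$ rounds for many natural classes. We determine how far this bound can be lowered. For every class and every horizon, $\ln N$ can be replaced by $H=\min\{B,\,1+\ln_+(N/d)\}$. This guarantee concerns the expected regret against a fixed action, and it is not computationally efficient. Conversely, whenever $2\le B\le d/2$, $N\ge d$ and $n\ge B^2dH$, we construct a class on which an adaptive opponent forces regret of order $B\sqrt{ndH}$. For perfect matchings of $K_{m,m}$, and for spanning trees and Hamiltonian cycles of $K_m$, with $m$ large, the minimax regret is of order $\min\{mn,\,m^{5/2}\sqrt n\}$ at every horizon.

## 1 Introduction

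In a combinatorial bandit problem, a forecaster repeatedly selects a set of at most $B$ out of $d$ components and learns only their total loss. Cesa-Bianchi and Lugosi [9] showed that exponential weighting of the $N$ admissible sets has regret $O(B\sqrt{nd\ln N})$ under an eigenvalue condition, which they verified for seven classes.

In five of these classes, Hamiltonian cycles among them, $\ln N$ is of order $B\ln(d/B)$. Each component of an action is thus charged the logarithm of the number of places where it could lie. When $B=1$ this charge is known to be unnecessary [2], because the entropy can be replaced by a potential of the marginal probabilities. The same device works for any class if the loss of each chosen component is revealed [3]. When only the total is revealed, there is an obstacle. The components of a random action may be so dependent that its correlation matrix is nearly singular in most directions, and then a potential of the marginals no longer measures what the forecaster learns.

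We remove the logarithm for every class, at the price of a very large absolute constant and with no bound on running time. Each action is cut into clusters so as to minimize a truncated entropy of the cluster probabilities. At the minimum, no group of clusters occurs together too often. Our main technical result shows that this property alone makes the correlation matrix of the clusters well conditioned outside a subspace of small dimension.

Two lower bounds show where improvement stops. The first is a class with prescribed $d$, $B$ and at most $N$ actions on which the new bound is tight, for long horizons and an adaptive opponent. The second shows tightness at every horizon for the five classes above, once $d/B$ exceeds an absolute constant.

Section 2 defines the game and Section 3 reviews earlier results. The theorems are stated in Section 4 and proved in Sections 5 and 6. Section 7 treats the examples.

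## 2 Statement of the problem

Let $\mathcal S\subseteq\{0,1\}^d$ have at most $N$ elements, each with at most $B$ ones. We identify a vector with its support. In each round $t=1,\dots,n$:

1. The opponent picks a hidden vector $\ell_t\in[0,1]^d$, which may depend on earlier rounds.
2. The forecaster picks $V_t\in\mathcal S$, possibly at random.
3. The forecaster pays and observes $\ell_t^\top V_t$.

We measure regret as in [9], so the minimax regret is

$$R_n(\mathcal S)=\inf_{\text{forecaster}}\ \sup_{\text{opponent}}\ \max_{v\in\mathcal S}\ \mathbb E\sum_{t=1}^n\ell_t^\top(V_t-v).$$

Clearly $R_n(\mathcal S)\le Bn$. With $\ln_+x=\max\{0,\ln x\}$, we write

$$H=\min\{B,\ 1+\ln_+(N/d)\}.$$

## 3 Relation to previous work

Bubeck, Cesa-Bianchi and Kakade [7] removed the eigenvalue condition of [9]. In terms of $d$ and $B$, the resulting bound is $O(B^{3/2}\sqrt{nd\ln(ed/B)})$; see [3]. Ito [12] replaced $\ln N$ by a term of order $1+\ln_+(N/d)$, which leaves this worst case unchanged for $B\ge2$.

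On the other side, Cohen, Hazan and Koren [11] used noise common to all components to prove a lower bound of $B^{3/2}\sqrt{nd}$, up to a logarithm of $n$. Ito et al. [13] removed that logarithm. A factor $\sqrt{\ln(d/B)}$ remained between the two sides, and Theorem 1 eliminates it. The notion of regret matters here: Bacchiocchi, Cesari and Colomboni [4] show that high-probability bounds against adaptive opponents do need a logarithmic factor.

For real action sets with losses of unit range, lower bounds matching [12] appear in [18]. Theorem 2 is a counterpart for binary actions of given weight, where the additional factor $B$ must also be forced. It hides one special group of actions among many, as do the lower bounds for bandits with expert advice in [10, 12]. The lower bounds of Section 7 adapt the method of [3, 11]; those for the multitask bandit, rankings and fixed-size subsets are essentially in [11, 13].

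The main new contribution is Theorem 1, through the cluster potential and Lemma 4. We borrow the passage to a Bayesian game from [8], the trace argument for posterior sampling from [15], and the use of general concave potentials from [14]. Spread measures, and the idea of extracting sets that violate spreadness, come from [1, 17]. Step 4 of Lemma 4 uses a symmetrization argument in the style of Bourgain and Tzafriri [5].

## 4 The forecasting strategy and its limits

By the minimax theorem, it will suffice to play well against each known prior on pairs consisting of an opponent and a comparison action $V^*$. Against such a prior we use posterior sampling with one noisy bit of feedback.

> **For** $t=1,\dots,n$:
>
> 1. Let $p_{t-1}$ be the law of $V^*$ given $V_1,\xi_1,\dots,V_{t-1},\xi_{t-1}$.
> 2. Draw $V_t$ from $p_{t-1}$ and observe $\ell_t^\top V_t$.
> 3. Draw a bit $\xi_t$ with mean $(1+\ell_t^\top V_t/B)/3$.

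**Theorem 1** *There is an absolute constant $c$ such that, for every class $\mathcal S$ and every $n$,*

$$R_n(\mathcal S)\le c\,B\sqrt{ndH}.$$

*In particular, $R_n(\mathcal S)\le c\,B^{3/2}\sqrt{nd}$.*

**Theorem 2** *Let $2\le B\le d/2$ and $N\ge d$. There is a class $\mathcal S\subseteq\{0,1\}^d$ of at most $N$ vectors, all of weight $B$, such that for every $n\ge B^2dH$,*

$$R_n(\mathcal S)\ge \frac{1}{2000}\,B\sqrt{ndH}.$$

*The opponent used in the proof is adaptive.*

In this range, therefore, $B\sqrt{ndH}$ is the best bound that can be stated in terms of $n,d,B,N$, up to a constant factor.

## 5 Proof of Theorem 1

We need three lemmas. The first two concern only finite set systems.

Let $\nu$ be a finite measure on the subsets of a finite set $E$. Mass on the empty set is always ignored. Put

$$\nu[A]=\sum_{a\supseteq A}\nu(a),\qquad |\nu|=\sum_a\nu(a)\,|a|,$$

and call $|\nu|$ the *size* of $\nu$. A *clustering* assigns to each set $b$ a partition $P(b)$ of $b$, whose parts are called clusters.

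**Lemma 3** *For each nonempty $C\subseteq E$, let $\psi_C$ be concave on $[0,\infty)$, differentiable on $(0,\infty)$, and zero at $0$. Assume that $\psi_C$ is the same function $\psi$ for all $|C|\ge2$. Let $P$ minimize $\sum_C\psi_C(x_C)$, where $x_C=\nu\{b:C\in P(b)\}$. If $\mathcal A$ is a family of at least two clusters and $z=\nu\{b:\mathcal A\subseteq P(b)\}>0$, then*

$$z\sum_{C\in\mathcal A}\psi_C'(x_C)\le\psi(z).$$

**Proof:** In every partition containing $\mathcal A$, replace the members of $\mathcal A$ by their union. By concavity, the term of the union rises by at most $\psi(z)$, and the term of each $C\in\mathcal A$ falls by at least $z\psi_C'(x_C)$. The total cannot fall. ∎

Given weights $q_i>0$, $i\in E$, write $q^A=\prod_{i\in A}q_i$. Call $\nu$ *$q$-spread* if $\nu[A]\le e\,q^A$ for every nonempty $A$. Let $\Delta(\nu)$ be the symmetric matrix with zero diagonal and

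$$\Delta(\nu)_{ij}=\frac{\nu[\{i,j\}]}{\sqrt{q_iq_j}}\qquad(i\ne j).$$

Let $\mathcal N(M,\delta)$ count the eigenvalues of a symmetric matrix $M$ whose modulus exceeds $\delta$. Recall that $\mathcal N(M+M',\delta+\delta')\le\mathcal N(M,\delta)+\mathcal N(M',\delta')$.

**Lemma 4** *There is an absolute constant $\Lambda\ge1$ such that every $q$-spread measure $\nu$ satisfies*

$$\mathcal N(\Delta(\nu),\delta)\le\Lambda|\nu|/\delta^2\qquad\text{for all }0<\delta\le1.$$

The point is that the bound does not involve the cardinalities of the sets. We start from a bound that does, and show that it improves itself.

**Proof:** Fix the absolute constants

$$\varepsilon=10^{-8},\quad \kappa=\varepsilon^4/16,\quad\gamma=\kappa/2,\quad L=100^{1/\gamma},\quad R_0=10(32L)^2 .$$

Let $g(\delta)=\delta^{-2}$ for $\delta\le1$ and $g(\delta)=\delta^{-\gamma}$ for $\delta\ge1$. Let $\Lambda_m$ be the least constant such that

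$$\mathcal N(\Delta(\nu),\delta)\le\Lambda_m|\nu|\,g(\delta)\tag{1}$$

for all $\delta>0$, all $E$ and $q$, and all $q$-spread measures on sets of at most $m$ elements. Since

$$\|\Delta(\nu)\|_F^2\le e\sum_{i\ne j}\nu[\{i,j\}]\le em|\nu|,$$

we have $\Lambda_m\le em<\infty$. We shall prove that $\Lambda_m\le\Lambda_m/2+2c_1$ with $c_1$ absolute, which gives the lemma. All measures below are on sets of at most $m$ elements.

Fix $\nu$ and $\delta$, with $\mu=|\nu|>0$, and put

$$D=\max\{1,\delta\},\qquad\tau=LD,\qquad R=R_0D^\gamma,\qquad\eta=\delta/500 .$$

Then $g(\tau)\le g(\delta)/100$ and $g(\eta)\le500^2g(\delta)$.

*Step 1: clustering a random half.* From each set $a$, form $b\subseteq a$ by keeping each element independently with probability $1/2$. Let $\nu_1$ be the resulting measure on the sets $b$. Then $\Delta(\nu_1)=\Delta(\nu)/4$.

Apply Lemma 3 to the measure $\nu_1/R$, with $\psi(x)=x\ln(e/x)$ and $\psi_{\{i\}}(x)=x\ln(R/q_i)$. For the minimizing clustering let $\sigma(C)=\nu_1\{b:C\in P(b)\}$. Dissolving a cluster into singletons cannot lower the objective, and this gives

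$$\sigma(C)\ge e\,q^CR^{-|C|}\qquad\text{whenever }|C|\ge2\text{ and }\sigma(C)>0.\tag{2}$$

A nonempty set lies in at most one cluster of $b$. Hence $\sigma$ is a $q$-spread measure of size at most $\mu$. So is every measure obtained from $\sigma$ by replacing each cluster with one of its subsets.

Now take as a new ground set all singletons and all clusters of positive mass. Give them the weights $\bar q_{\{i\}}=q_i/R$ and $\bar q_C=\sigma(C)/R$ for $|C|\ge2$. Let $\bar\nu$ be the image of $\nu_1/R$ under $b\mapsto P(b)$. The derivatives in Lemma 3 equal $\ln(1/\bar q_C)$, so $\bar\nu$ is $\bar q$-spread. Also $|\bar\nu|\le\mu/R$.

Define $F_{C,i}=\sqrt{R\bar q_C/q_i}\;\mathbb 1\{i\in C\}$. Two elements of $b$ lie either in one cluster or in two, so

$$\tfrac14\Delta(\nu)=\Delta(\sigma)+F^\top\Delta(\bar\nu)F,\tag{3}$$

where $\Delta(\bar\nu)$ is formed with the weights $\bar q$.

*Step 2: pairs in different clusters.* The matrix $F^\top F-\Delta(\sigma)$ is diagonal, with entries at most $1+e/2<3$. Thus $F$ is a matrix of squared operator norm at most $4\tau$ plus a matrix of rank at most $\mathcal N(\Delta(\sigma),\tau)$. Split $\Delta(\bar\nu)$ in the same way at the level $\delta/(32\tau)=\min\{1,\delta\}/(32L)$. By (1),

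$$\mathcal N\big(F^\top\Delta(\bar\nu)F,\ \delta/8\big)\le2\Lambda_m\mu\,g(\tau)+\Lambda_m\frac\mu R\,\frac{(32L)^2}{\min\{1,\delta\}^2}\le0.12\,\Lambda_m\mu\,g(\delta).\tag{4}$$

*Step 3: pairs in the same cluster.* Choose a sign. Let $U$ be spanned by the eigenvectors of $\pm\Delta(\sigma)$ with eigenvalue above $\delta/8$, and let $r=\dim U$. We claim that

$$r\le\max\{0.08\,\Lambda_m,\ c_1\}\,\mu\,g(\delta).\tag{5}$$

Assume that $r>0.08\,\Lambda_m\mu\,g(\delta)$.

Let $\mathcal K$ consist of the compressions to $U$ of the matrices

$$\Delta(\nu')/\tau+\big(\Delta(\nu'')-\Delta(\nu''')\big)/\eta,$$

where the three measures are $q$-spread, $|\nu'|\le\mu$, and $|\nu''|,|\nu'''|\le2\varepsilon\mu$. This set is compact and convex, and it contains $0$. By (1) and interlacing, the number of eigenvalues above $3$ of any $M\in\mathcal K$ is at most

$$\Lambda_m\mu\,\big(g(\tau)+4\varepsilon g(\eta)\big)\le0.02\,\Lambda_m\mu\,g(\delta)\le r/4 .$$

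Therefore, for operators $G$ on $U$,

$$\min_{0\preceq G\preceq I}\big[\operatorname{tr}(GM)+12\operatorname{tr}(I-G)\big]=\sum_{i=1}^r\min\{\lambda_i(M),12\}\le6r .$$

By the minimax theorem, a single $G$ achieves the bound $6r$ for all $M\in\mathcal K$. Taking $M=0$ shows that $\operatorname{tr}G\ge r/2$.

Extend $G$ by zero on $U^\perp$ and put $u_i=G^{1/2}e_i/\sqrt{q_i}$, so that $\sum_iq_iu_iu_i^\top=G$. Let $W_{ij}=u_i^\top u_j$ for $i\ne j$, let $W_{ii}=0$, and write $h(a)=\mathbf 1_a^\top W\mathbf 1_a$. Then $\operatorname{tr}(G\Delta(\nu'))=\sum_a\nu'(a)h(a)$. For every $q$-spread $\nu'$ we have obtained

$$\sum_a\nu'(a)h(a)\le6\tau r\qquad\text{if }|\nu'|\le\mu,\tag{6}$$

$$\Big|\sum_a\nu'(a)h(a)\Big|\le6\eta r\qquad\text{if }|\nu'|\le2\varepsilon\mu.\tag{7}$$

In contrast, the choice of $U$ gives

$$\Big|\sum_C\sigma(C)h(C)\Big|\ge\delta r/16.\tag{8}$$

Let $\lambda=\delta r/(100\mu)$. Call a cluster $C$ *bad* if there is a set $Y(C)\subseteq C$ such that $|(W\mathbf 1_{Y(C)})_i|>\lambda$ for more than $\varepsilon|C|$ indices $i\in C$. Singletons are never bad. Put $\beta=\sum_{C\text{ bad}}\sigma(C)|C|$. We show that

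$$\beta>\varepsilon\mu.\tag{9}$$

If $C$ is not bad, then each of the sets

$$X=\{i\in C:|(W\mathbf 1_C)_i|>\lambda\},\qquad X'=\{i\in C:|(W\mathbf 1_X)_i|>\lambda\}$$

has at most $\varepsilon|C|$ elements. By the symmetry of $W$, we have $|h(C)-\mathbf 1_X^\top W\mathbf 1_{X'}|\le2\lambda|C|$ and

$$2\cdot\mathbf 1_X^\top W\mathbf 1_{X'}=h(X\cup X')+h(X\cap X')-h(X\setminus X')-h(X'\setminus X).$$

Inequality (7) applies to each of the four measures obtained by replacing such clusters with these subsets. If (9) failed, it would also apply to the restriction of $\sigma$ to bad clusters. The left side of (8) would then be at most $2\lambda\mu+18\eta r=0.056\,\delta r$, a contradiction.

*Step 4: bad clusters affect the discarded half.* Given $b\subseteq a$, draw independent uniform signs $s_C$ and put

$$y=\sum_{C\in P(b)\text{ bad}}s_C\mathbf 1_{Y(C)}\in[-1,1]^a,\qquad\phi(x)=\min\{|x|,\lambda\}.$$

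Write $\int$ for summation over $a$ with weights $\nu(a)$, combined with expectation over $b$ and the signs. If $|(W\mathbf 1_{Y(C)})_i|>\lambda$, then at least one value of $s_C$ makes $|(Wy)_i|>\lambda$, whatever the other signs are. So by (9),

$$\int\sum_{i\in b}\phi((Wy)_i)\ge\lambda\varepsilon\beta/2\ge\lambda\varepsilon^2\mu/2.\tag{10}$$

Let $\chi_i=1$ on $b$ and $\chi_i=-1$ on $a\setminus b$. For fixed $a$ these are independent uniform signs. The contraction lemma [16, Lemma 26.9] states that applying a 1-Lipschitz function to each coordinate does not increase $\mathbb E\sup_z\sum_i\chi_iz_i$, where $z$ ranges over any bounded set. Consequently,

$$\mathbb E\sup_{y'\in[-1,1]^a}\sum_{i\in a}\chi_i\,\phi((Wy')_i)\le\mathbb E\sum_{j\in a}\Big|\sum_{i\in a}\chi_iW_{ij}\Big|\le\sum_{j\in a}\Big(\sum_{i\in a}W_{ij}^2\Big)^{1/2}.$$

The supremum accounts for the dependence of $y$ on $b$. Since $\sum_{i\ne j}\nu[\{i,j\}]W_{ij}^2\le e\operatorname{tr}G^2\le er$, the Cauchy–Schwarz inequality yields

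$$\int\sum_{i\in b}\phi((Wy)_i)\le\sqrt{e\mu r}+\int\sum_{i\in a\setminus b}\phi((Wy)_i).\tag{11}$$

*Step 5: spreadness limits this effect.* For a bad cluster $C$ of positive mass, let

$$z_C=\sum_{j\in Y(C)}u_j,\qquad w_C(i)=\min\{1,\ (u_i^\top z_C)^2/\lambda^2\}.$$

Since $G\preceq I$, we have $\sum_iq_iw_C(i)\le\|z_C\|^2/\lambda^2$.

Restrict the joint measure of $(a,b)$ to the event $C\in P(b)$, and normalize it to a probability $\mathbb P_C$. By (2), for $A$ disjoint from $C$,

$$\mathbb P_C\{A\subseteq a\setminus b\}\le\nu[C\cup A]/\sigma(C)\le R^{|C|}q^A .$$

For other $A$ the probability is zero. Let $\theta=(\ln R)/\kappa\ge1$. Using $e^{\theta w}\le1+e^\theta w$ on $[0,1]$ and expanding the product, we find

$$\mathbb E_C\exp\Big(\theta\sum_{i\in a\setminus b}w_C(i)\Big)\le R^{|C|}\prod_i\big(1+e^\theta q_iw_C(i)\big)\le R^{|C|}\exp\big(e^\theta\|z_C\|^2/\lambda^2\big).$$

Jensen's inequality then gives

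$$\mathbb E_C\sum_{i\in a\setminus b}w_C(i)\le\kappa|C|+R^{1/\kappa}\|z_C\|^2/\lambda^2 .$$

Moreover, $\|z_C\|^2=\sum_{j\in Y(C)}\|u_j\|^2+h(Y(C))$. So by (6),

$$\sum_{C\text{ bad}}\sigma(C)\|z_C\|^2\le er+6\tau r\le9\tau r .$$

For $i\in a\setminus b$ we have $(Wy)_i=\sum_Cs_C\,u_i^\top z_C$, where the sum is over the bad clusters of $b$. The average of $\phi((Wy)_i)$ over the signs is therefore at most $\lambda(\sum_Cw_C(i))^{1/2}$. By Cauchy–Schwarz,

$$\int\sum_{i\in a\setminus b}\phi((Wy)_i)\le\lambda\sqrt{\mu\big(\kappa\mu+9R^{1/\kappa}\tau r/\lambda^2\big)}\le\frac{\lambda\varepsilon^2\mu}4+3\sqrt{R^{1/\kappa}\tau\mu r}.$$

Together with (10) and (11), this shows that $\lambda\varepsilon^2\mu/4\le5\sqrt{R^{1/\kappa}\tau\mu r}$. Substituting the values of $\lambda$, $R$ and $\tau$, we get

$$r\le c_1\mu\,D^{3/2}/\delta^2\le c_1\mu\,g(\delta),\qquad\text{where } c_1=(2000/\varepsilon^2)^2LR_0^{1/\kappa}.$$

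This proves (5). Finally, (3), (4) and (5) for both signs give

$$\mathcal N(\Delta(\nu),\delta)\le(0.28\,\Lambda_m+2c_1)\,\mu\,g(\delta),$$

as required. ∎

We return to the game. From now on let

$$\psi(x)=x\ln(e/x)\ \text{ for }0\le x\le1,\qquad\psi(x)=1\ \text{ for }x\ge1 .$$

This function is concave and at least $\min\{x,1\}$. For a distribution $p$ on $\mathcal S$ and a real number $k>0$, define

$$\Psi_k(p)=\min_P\sum_C\psi(kp_C),\qquad p_C=p\{v:C\in P(v)\},$$

where $P$ ranges over all clusterings.

Consider one round of the strategy of Section 4, and condition on the past actions and bits. Write $p=p_{t-1}$ and $p'=p_t$, and index vectors by the support of $p$. Put

$$\theta_v=\frac1B\,\mathbb E[\ell_t\mid V^*=v],\qquad\bar\theta=\sum_vp_v\theta_v,\qquad A_{v,x}=\sqrt{p_vp_x}\,(\theta_v-\bar\theta)^\top x .$$

Let $\Pi$ be the orthogonal projection onto $\mathcal L=\{(\sqrt{p_v}\,f^\top v)_v:f\in\mathbb R^d\}$. Let $s_1\ge s_2\ge\cdots$ be the singular values of $\Pi A$, padded with zeros. The rows of $A$ lie in $\mathcal L$, so $\operatorname{tr}A=\operatorname{tr}(A\Pi)=\operatorname{tr}(\Pi A)$. Since $V_t$ is conditionally independent of $(\ell_t,V^*)$,

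$$\mathbb E\,\ell_t^\top(V_t-V^*)=-B\operatorname{tr}A\le B\sum_{r=1}^ds_r.\tag{12}$$

**Lemma 5** *If $\rho\ge4\Lambda\Psi_k(p)$, then*

$$\sum_{r>\rho}s_r^2\le\frac{18}k\big(\Psi_k(p)-\mathbb E\,\Psi_k(p')\big).$$

**Proof:** Fix a clustering that attains $\Psi_k(p)$, and let $q_C=kp_C$. Call $C$ *light* if $0<q_C\le1/2$ and *heavy* if $q_C>1/2$. For light $C$ define

$$J_{v,C}=\sqrt{p_v/p_C}\;\mathbb 1\{C\in P(v)\}.$$

We first bound the decrease of the potential. Given $V_t=x$, Bayes' rule reads

$$p'_v-p_v=\pm\,\frac{p_v(\theta_v-\bar\theta)^\top x}{3\,\mathbb P(\xi_t\mid x)},$$

with the sign determined by $\xi_t$. The reciprocals of the probabilities of the two values of $\xi_t$ sum to at least $4$. Hence

$$\sum_{C\text{ light}}\frac{\mathbb E(p'_C-p_C)^2}{p_C}\ge\frac49\|J^\top A\|_F^2 .$$

All likelihoods lie in $[1/3,2/3]$, so $p'_C\le2p_C$. For light $C$ we have $\psi''\le-1/(2q_C)$ on $(0,2q_C)$. We now keep the same clustering for $p'$ and use $\mathbb Ep'=p$. Taylor's formula for light clusters and concavity for heavy ones give

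$$\Psi_k(p)-\mathbb E\,\Psi_k(p')\ge\frac k4\sum_{C\text{ light}}\frac{\mathbb E(p'_C-p_C)^2}{p_C}\ge\frac k9\|J^\top A\|_F^2.\tag{13}$$

Next, let $\nu$ be the image of $kp$ under the map that sends $v$ to its set of light clusters. By Lemma 3, $\nu$ is $q$-spread. Also $|\nu|=\sum_{C\text{ light}}q_C$ and $J^\top J=I+\Delta(\nu)$.

For $f\in\mathbb R^d$, write $f(C)=\sum_{i\in C}f_i$ and $\alpha=(\sqrt{p_C}\,f(C))_{C\text{ light}}$. Impose the following linear conditions on $f$:

- $f(C)=0$ for every heavy $C$;
- $\alpha$ is orthogonal to all eigenvectors of $\Delta(\nu)$ with eigenvalue below $-1/2$.

By Lemma 4, the number of conditions is at most

$$2\sum_{C\text{ heavy}}\psi(q_C)+4\Lambda\sum_{C\text{ light}}\psi(q_C)\le\rho .$$

They define a subspace $\mathcal L'\subseteq\mathcal L$ of codimension at most $\rho$. Let $\Pi'$ be the orthogonal projection onto it.

Each $\varphi\in\mathcal L'$ has the form $J\alpha$ with $\|\alpha\|^2\le2\|\varphi\|^2$. Thus $\varphi^\top w\le\sqrt2\,\|\varphi\|\,\|J^\top w\|$ for every $w$, and so $\|\Pi'A\|_F^2\le2\|J^\top A\|_F^2$. Since $\Pi A-\Pi'A$ has rank at most $\rho$, we also have $\sum_{r>\rho}s_r^2\le\|\Pi'A\|_F^2$. Now apply (13). ∎

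**Proof of Theorem 1:** Call a map from bit strings of length less than $n$ to $\mathcal S$ a *policy*. It is run on the bits $\xi_t$ of Section 4. There are finitely many policies, and each pair of a deterministic opponent and a comparison action gives a bounded vector of expected regrets.

By the minimax theorem, the best worst-case regret of a mixture of policies equals the supremum, over finitely supported priors on such pairs, of the best Bayesian regret. The strategy of Section 4 is a mixture of policies, and a randomized opponent is a mixture of deterministic ones. It therefore suffices to bound the expected sum of (12) over all rounds.

For $j\ge1$ let $k_j=de^{-j}/(Hj)$. We claim that, for every $p$,

$$0\le\Psi_{k_j}(p)\le2de^{-j}.\tag{14}$$

By concavity, $\psi(y)\le x+y\ln(1/x)$ for all $0<x\le1$ and $y\ge0$. Cutting every action into singletons and taking $x=e^{-j}$ gives $\Psi_k\le de^{-j}+kBj$. Leaving every action whole and taking $x=e^{-j}\min\{1,d/N\}$ gives $\Psi_k\le de^{-j}+kj(1+\ln_+(N/d))$. Together these prove (14).

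Put $\rho_j=8\Lambda de^{-j}$ for $j\ge0$, and let $s_r(t)$ denote the singular values in round $t$. Summing Lemma 5 over the rounds and using (14), we get

$$\mathbb E\sum_{t=1}^n\sum_{r>\rho_j}s_r(t)^2\le\frac{18}{k_j}\cdot2de^{-j}=36Hj .$$

The intervals $(\rho_j,\rho_{j-1}]$, $j\ge1$, cover $\{1,\dots,d\}$, and the $j$th contains at most $\rho_{j-1}$ integers. By (12) and Cauchy–Schwarz on each interval, the Bayesian regret is at most

$$B\sum_{j\ge1}\sqrt{n\rho_{j-1}\cdot36Hj}=B\sqrt{288\,\Lambda\,ndH}\ \sum_{j\ge1}\sqrt{j\,e^{1-j}} .$$

The series converges, and the theorem follows. ∎

## 6 Proof of Theorem 2

The class is a union of disjoint cubes, one of which is special. The opponent subtracts from the signal whatever could have been inferred about it. As a result, the feedback carries no information about which cube is special.

*The class.* Let

$$k=\min\{\lfloor B/2\rfloor,\ 1+\lfloor\log_2(N/d)\rfloor\},\qquad K=\lfloor d/(4k)\rfloor .$$

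Then $H/3\le k\le2H$ and $K\ge d/(8k)$. Take coordinates $(j,i,s)$ with $j\le K$, $i\le k$ and $s=\pm1$, together with $B-k$ common coordinates. For $x\in\{-1,1\}^k$, the action $(j,x)$ consists of the coordinates $(j,i,x_i)$, $i\le k$, and all the common ones. This uses at most $d$ coordinates and gives $K2^k\le N$ actions of weight $B$.

*The opponent.* Let $\epsilon=(kB/40)\sqrt{K/n}$. The assumption on $n$ ensures that $\epsilon\le1/2$. Draw $J$ uniformly from $\{1,\dots,K\}$. Independently, draw $X$ from the standard normal distribution on $\mathbb R^k$ conditioned on $[-1,1]^k$. Let $m_t$ be the conditional mean of $X$ given $J$ and the actions and announced losses of the first $t$ rounds. Thus $m_0=0$.

In round $t$, the opponent draws a uniform index $I\le k$ and then independent signs $s_1,\dots,s_K$. The sign $s_J$ has mean $\epsilon(X-m_{t-1})_I$, and the others have mean zero. The coordinates $(j,I,-s_j)$ receive loss $1$. All common coordinates receive the same loss $Z_t$, drawn independently with density $2\sin^2(\pi z)$ on $[0,1]$. Every other loss is $0$.

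The action $(j,x)$ then costs $(B-k)Z_t+\zeta$. Given $J$, $X$ and the past, $\zeta$ is a bit with mean

$$\frac12-\mathbb 1\{j=J\}\,\frac{\epsilon}{2k}\,x^\top(X-m_{t-1}).\tag{15}$$

*What the forecaster learns.* We may assume that the forecaster is deterministic. Let $f_0$ and $f_1$ be the densities of $(B-k)Z_t$ and $(B-k)Z_t+1$, and let $\bar f=(f_0+f_1)/2$. If $(j_t,x_t)$ is played, the announced loss $y_t$ has conditional density

$$\bar f(y)\Big(1+\mathbb 1\{j_t=J\}\,a(y)\,x_t^\top(X-m_{t-1})\Big),\qquad a=\frac\epsilon k\cdot\frac{f_0-f_1}{f_0+f_1}.\tag{16}$$

Averaging over $X$, given $J$ and the past, leaves $\bar f$. Hence the entire observed history is independent of $J$. In particular, $\mathbb P\{j_t=J\}=1/K$. The same averaging shows that the forecaster's bit $\zeta$ has mean $1/2$.

By (16), the posterior density of $X$ given $J$ is proportional to $e^{-\|x\|^2/2}$ times a product of nonnegative affine functions on the cube. The Brascamp–Lieb inequality [6] states that a density proportional to $e^{-\|x\|^2/2}$ times a log-concave function has covariance at most the identity. Write $\Sigma_{t-1}$ for this posterior covariance. Then (16) gives

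$$m_t-m_{t-1}=\mathbb 1\{j_t=J\}\,a(y_t)\,\Sigma_{t-1}x_t .$$

Furthermore,

$$\int a^2\bar f\le\frac{\epsilon^2}{k^2}\int\big(\sqrt{f_0}-\sqrt{f_1}\big)^2\le\frac{\epsilon^2}{k^2}\int\big((\sqrt{f_0})'\big)^2=\frac{\pi^2\epsilon^2}{k^2(B-k)^2}\le\frac{40\epsilon^2}{k^2B^2}.$$

Martingale increments are orthogonal, so for all $t\le n$,

$$\mathbb E\|m_t\|^2\le\frac nK\cdot\frac{40\epsilon^2}{kB^2}=\frac k{40}.$$

It follows that $\mathbb E\|m_t\|_1\le k/5$.

*The regret.* Compare the forecaster with the action $(J,\operatorname{sign}X)$. The common coordinates cancel, and $\mathbb E|X_i|\ge2/5$. By (15), the expected regret is at least

$$n\cdot\frac\epsilon{2k}\Big(\frac{2k}5-\frac k5\Big)=\frac{kB\sqrt{Kn}}{400}\ge\frac{B\sqrt{ndH}}{2000}.$$

Some fixed value of $(J,X)$ attains at least this average, and that value fixes the comparison action. ∎

## 7 Applications

For the classes below, the upper bounds follow from Theorem 1 and $R_n\le Bn$. The lower bounds follow from the next lemma and need only i.i.d. losses.

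**Lemma 6** *Suppose that all actions have weight $B$. Let $T$ contain each coordinate independently with probability $B/d$. If $\mathbb E\max_{v\in\mathcal S}|v\cap T|\ge\omega B$ and $B/d\le\omega/4$, then*

$$R_n(\mathcal S)\ge c(\omega)\min\{Bn,\ B^{3/2}\sqrt{nd}\},$$

*where $c(\omega)>0$ depends only on $\omega$.*

**Proof:** For $\epsilon\le1/2$ and independent uniform $Z_t\in[0,1]$, let

$$\ell_{t,i}=Z_t-\epsilon Z_t(1-Z_t)\,\mathbb 1\{i\in T\}.$$

The loss of $v$, divided by $B$, has density $((1-u)^2+4uy)^{-1/2}$ on $[0,1]$, where $u=\epsilon|v\cap T|/B\le1/2$. This density is bounded below and uniformly Lipschitz in $u$. So the Kullback–Leibler divergence between the parameters $u$ and $u'$ is at most $c_2(u-u')^2$, with $c_2$ absolute.

Let $M_i$ count the rounds in which $i\in V_t$, and put $\bar M_i=\mathbb E[M_i\mid i\notin T]$. Since $B/d\le1/2$, we have $\sum_i\bar M_i\le2Bn$. Condition on $T\setminus\{i\}$, apply the chain rule and Pinsker's inequality, and then average. This gives

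$$\mathbb E[M_i\mid i\in T]\le\bar M_i+\frac{n\epsilon}B\sqrt{c_2\bar M_i}.$$

Summing over $i$, we obtain

$$\mathbb E\sum_{i\in T}M_i\le Bn\Big(\frac{2B}d+\epsilon\sqrt{\frac{2c_2n}{Bd}}\Big).$$

For $\epsilon=\min\{1/2,\ (\omega/4)\sqrt{Bd/(2c_2n)}\}$, the right side is at most $3\omega Bn/4$. Each coordinate in $T$ lowers the mean loss by $\epsilon/6$. The average regret against the action that meets $T$ most is therefore at least $\epsilon\omega Bn/24$. ∎

### 7.1 Hamiltonian cycles, spanning trees and perfect matchings

For these classes, [9] gives regret of order $m^{5/2}\sqrt{n\ln m}$. The factor $\sqrt{\ln m}$ can be removed, and for $n\ge m^3$ nothing more can.

**Proposition 7** *Let $m\ge1000$. For the Hamiltonian cycles of $K_m$, the spanning trees of $K_m$, and the perfect matchings of $K_{m,m}$, and for every $n$,*

$$R_n(\mathcal S)=\Theta\big(\min\{mn,\ m^{5/2}\sqrt n\}\big).$$

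**Proof:** In each case $B=\Theta(m)$, $d=\Theta(m^2)$ and $B/d\le2/(m-1)$. The edges of $T$ that touch no other edge of $T$ form a matching, and every matching extends to a member of $\mathcal S$. An edge touches fewer than $2m$ others, so the expected size of this matching is at least

$$B\big(1-2/(m-1)\big)^{2m}\ge B/100 .$$

Apply Lemma 6 with $\omega=1/100$. ∎

### 7.2 The multitask bandit and $m$-sized subsets

**Proposition 8** *For $m$ parallel games with $R\ge8$ actions each, and every $n$,*

$$R_n(\mathcal S)=\Theta\big(\min\{mn,\ m^2\sqrt{nR}\}\big).$$

*For the $m$-sized subsets of $d\ge8m$ elements, and every $n$,*

$$R_n(\mathcal S)=\Theta\big(\min\{mn,\ m^{3/2}\sqrt{nd}\}\big).$$

In particular, for $d\ge8B$ the worst case over all classes of weight at most $B$ is of order $\min\{Bn,\ B^{3/2}\sqrt{nd}\}$ at every horizon.

**Proof:** Both classes contain every way of choosing one element from each of $m$ disjoint groups of size $\lfloor d/m\rfloor$. The set $T$ meets a given group with probability at least $1-e^{-7/8}>1/2$. Apply Lemma 6 with $\omega=1/2$. ∎

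## 8 Conclusions

The term $\ln N$ in the bound of Cesa-Bianchi and Lugosi can always be lowered to $\min\{B,\,1+\ln_+(N/d)\}$. In the range of Theorem 2, it cannot be lowered further as a function of $d$, $B$ and $N$. Particular classes may of course be easier.

Our forecaster comes from a minimax argument, and the constant produced by Lemma 4 is far too large for practical use. We leave open whether an explicit forecaster attains the same rate with a moderate constant. We also do not know whether Theorem 2 holds throughout its range against an oblivious opponent.

## References

[1] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194, 2021.

[2] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In *COLT*, 2009.

[3] J.-Y. Audibert, S. Bubeck, and G. Lugosi. Regret in online combinatorial optimization. *Mathematics of Operations Research*, 39, 2014.

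[4] F. Bacchiocchi, T. Cesari, and R. Colomboni. An efficient minimax-optimal algorithm for adversarial $m$-set bandits. arXiv:2608.12231, 2026.

[5] J. Bourgain and L. Tzafriri. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel Journal of Mathematics*, 57, 1987.

[6] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22, 1976.

[7] S. Bubeck, N. Cesa-Bianchi, and S. M. Kakade. Towards minimax policies for online linear optimization with bandit feedback. In *COLT*, 2012.

[8] S. Bubeck, O. Dekel, T. Koren, and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. In *COLT*, 2015.

[9] N. Cesa-Bianchi and G. Lugosi. Combinatorial bandits. In *COLT*, 2009.

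[10] Z. Chase, S. Ito, and I. Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. Preprint, 2025.

[11] A. Cohen, T. Hazan, and T. Koren. Tight bounds for bandit combinatorial optimization. In *COLT*, 2017.

[12] S. Ito. On the minimax regret for contextual linear bandits and multi-armed bandits with expert advice. In *NeurIPS*, 2024.

[13] S. Ito, D. Hatano, H. Sumita, K. Takemura, T. Fukunaga, N. Kakimura, and K. Kawarabayashi. Improved regret bounds for bandit combinatorial optimization. In *NeurIPS*, 2019.

[14] T. Lattimore and Cs. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. In *COLT*, 2019.

[15] D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 17, 2016.

[16] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

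[17] M. Talagrand. Are many small sets explicitly small? In *STOC*, 2010.

[18] The price of recovery in linear bandits under predictable drift. Preprint, arXiv:2612.50364.
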